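# RATE OF STRONG CONSISTENCY OF TWO FEJÉR DENSITY ESTIMATORS BY SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

Winter (*Ann. Statist.* **3**, 1975) studied two Fejér-kernel estimators of a density $f$ from an i.i.d. sequence: $\tilde f_N$, for $f$ vanishing off $[-\pi,\pi)$, and $f_N^\#$, for $f$ with arbitrary support. He proved that their error at $x$ is a.s. $o(\rho_NN^{-1/3})$ whenever $\rho_N/\log N\to\infty$, provided $f$ (extended periodically, in the case of $\tilde f_N$) obeys a Lipschitz condition at $x$ and the order of the kernel is asymptotic to $cN^{1/3}$, $c>0$. We give a short, self-contained proof which uses no exponential inequality and no variance asymptotics. Both parts of the error are handled by writing the Fejér kernel as an average of Dirichlet kernels. The proof also shows that the factor $\log N$ cannot be improved under these hypotheses.

*Key words and phrases.* Density estimation, strong consistency, Fejér kernel, Dirichlet kernel, maximal inequality.

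**1. Introduction.** The purpose of this note is to simplify the proof of the main theorem of Winter [8]. The proof in [8] takes the bias from an approximation theorem of S. N. Bernstein, and the variance from the theory of δ-sequences [7] adapted to the circle (see also [5]). It then applies an exponential tail bound, in which three exponents have to be balanced. The shortest variant known to us uses a crude variance bound and quotes Bernstein's exponential inequality. Both arguments treat each sample size separately, and both need exponential moments because the resulting Chebyshev bounds need not be summable. Later work includes laws of the iterated logarithm for kernel and series estimators [3], rates for kernel estimators which are uniform in the bandwidth [2], and uniform consistency of the Fejér estimator for continuous periodic densities [4]. These results use heavier tools.

We show that second moments are enough. The Fejér estimator is a Cesàro mean, and a sum of absolute values can only grow when terms are added. Consequently a single random variable, with bounded second moment, dominates the normalized random error for *all* sample sizes between $8^{r-1}$ and $8^r$. Of the kernels we need only their formulas, positivity and orthogonality. No integral is split into ranges, no summand has to be bounded, and no parameter is optimized.

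The individual devices are classical. Taking absolute values inside a Cesàro mean is the idea of Hardy and Littlewood's strong summability ([10], Chapter XIII). A maximal inequality on geometric blocks is familiar from Kolmogorov's strong law, and such blocks are combined with exponential bounds in [2]. Second moments and a martingale argument were used by Van Ryzin [6] for strong consistency of kernel estimators. The order of the bias and its sharpness are well known (see [9]), and we claim no novelty for that calculation. Our contribution is the combination in (3.3) and (3.4) below, which we have not seen used for these estimators.

Section 2 contains two integral estimates and Section 3 the proof of the theorem. Section 4 treats $f_N^\#$.

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with density $f$, and $\|Y\|=(\mathbf EY^2)^{1/2}$. Until Section 4, $f$ is zero outside $\mathbf T=[-\pi,\pi)$, and $f^e$ is the $2\pi$-periodic function which agrees with $f$ on $\mathbf T$. The *Dirichlet* and *Fejér kernels* are the even functions

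$$
D_j(t)=\frac1{2\pi}\sum_{l=-j}^{j}e^{ilt}=\frac{\sin (j+\frac12)t}{2\pi\sin\frac12t},
\qquad
K_\nu(t)=\frac1{\nu+1}\sum_{j=0}^{\nu}D_j(t). \tag{1.1}
$$

Summing the identity $4\pi\sin^2(\frac12t)\,D_j(t)=\cos jt-\cos(j+1)t$ over $j$ gives the first of the following facts, and orthogonality gives the other two:

$$
K_\nu\ge0,\qquad \int_{-\pi}^{\pi}K_\nu=1,\qquad \int_{-\pi}^{\pi}D_j^2=\frac{2j+1}{2\pi}\le j+1. \tag{1.2}
$$

Given nonnegative integers $\nu_N$, the first estimator is

$$
\tilde f_N(x)=\frac1N\sum_{k=1}^NK_{\nu_N}(x-X_k),\qquad x\in\mathbf T. \tag{1.3}
$$

**2. Bias and variance.** Fix $x\in\mathbf T$ and put $g(t)=f^e(x-t)$, so that $g(0)=f(x)$. For every continuous $2\pi$-periodic $h$,

$$
\mathbf Eh(x-X)=\int_{-\pi}^{\pi}h(t)g(t)\,dt. \tag{2.1}
$$

We assume the Lipschitz condition of [8], which says that for some $M$

$$
|g(t)-g(0)|\le M|t|\qquad\text{when } |t|<\pi. \tag{2.2}
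$$

Since $t\le\pi\sin\frac12t$ on $[0,\pi]$, it follows from (1.1) and (1.2) that

$$
\begin{aligned}
(\nu+1)\,|\mathbf EK_\nu(x-X)-f(x)|
&\le 2M\int_0^\pi t\,(\nu+1)K_\nu(t)\,dt\\
&\le M\int_0^\pi\sum_{j=0}^{\nu}\sin(j+\tfrac12)t\,dt
= M\sum_{j=0}^{\nu}\frac1{j+\frac12}.
\end{aligned} \tag{2.3}
$$

By (2.2), $g\le B=f(x)+\pi M$ on $(-\pi,\pi)$. Hence

$$
\operatorname{Var}D_j(x-X)\le\int_{-\pi}^{\pi}D_j^2\,g\le B(j+1). \tag{2.4}
$$

**3. Strong consistency.** We need Doob's $L^2$ inequality for sums ([1], Chapter VII). A standard proof is included for completeness.

(3.1) LEMMA. *If $s_1,\dots,s_n$ are the partial sums of i.i.d. random variables with mean $0$ and variance $v<\infty$, then $\big\|\max_{k\le n}|s_k|\big\|\le2(nv)^{1/2}$.*

PROOF. Let $m_0=0$ and $m_k=\max_{i\le k}|s_i|$. Either $m_k=m_{k-1}$ or $m_k=|s_k|$, so $m_k^2-m_{k-1}^2\le2|s_k|(m_k-m_{k-1})$. Take expectations, use $|s_k|\le\mathbf E(|s_n|\mid s_1,\dots,s_k)$, and sum over $k$. This gives $\|m_n\|^2\le2\mathbf E(|s_n|m_n)\le2(nv)^{1/2}\|m_n\|$. ∎

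The following is Theorem (3.2) of [8].

(3.2) THEOREM. *Let $f$ vanish off $\mathbf T$, let $x\in\mathbf T$, and assume that for some $M$ we have $|f^e(y)-f^e(x)|\le M|y-x|$ whenever $|y-x|<\pi$. If $\nu_N/N^{1/3}\to c>0$, then*

$$
\tilde f_N(x)-f(x)=O(N^{-1/3}\log N)\quad\text{a.s.}
$$

*Hence $(N^{1/3}/\rho_N)\,|\tilde f_N(x)-f(x)|\to0$ a.s. whenever $\rho_N/\log N\to\infty$.*

PROOF. Choose an integer $L$ such that $\nu_N<LN^{1/3}$ for all $N$, and put

$$
S_j(N)=\sum_{k=1}^N\big(D_j(x-X_k)-\mathbf ED_j(x-X)\big),
\qquad
Z_r=8^{-r}\sum_{0\le j<L2^r}\ \max_{N\le8^r}|S_j(N)|.
$$

If $8^{r-1}<N\le8^r$, then $\nu_N<L2^r$, so by (1.1)

$$
(\nu_N+1)\,|\tilde f_N(x)-\mathbf E\tilde f_N(x)|=\frac1N\Big|\sum_{j=0}^{\nu_N}S_j(N)\Big|\le8Z_r. \tag{3.3}
$$

Applying (3.1) and (2.4) to each of the $L2^r$ terms of $Z_r$, we get

$$
\|Z_r\|\le8^{-r}\cdot L2^r\cdot2\,(8^r\cdot BL2^r)^{1/2}=2B^{1/2}L^{3/2}. \tag{3.4}
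$$

Thus $\sum_{r\ge1}(Z_r/r)^2$ has finite expectation, and so $Z_r/r\to0$ a.s. Since $r<1+\log_8N$ in (3.3),

$$
(\nu_N+1)\,|\tilde f_N(x)-\mathbf E\tilde f_N(x)|=o(\log N)\quad\text{a.s.} \tag{3.5}
$$

By (2.3), $(\nu_N+1)\,|\mathbf E\tilde f_N(x)-f(x)|=O(\log N)$. Add the two bounds and divide by $\nu_N+1\sim cN^{1/3}$. ∎

Unlike the proof in [8], this argument relies on the samples being initial segments of one sequence, as they are in the theorem, and it yields no exponential tail bound. It does give the following two facts with little further work.

(3.6) REMARK. *The logarithm cannot be improved.* Take $f(y)=|y|/\pi^2$ on $\mathbf T$, $x=0$ and $\nu_N\sim cN^{1/3}$. The calculation in (2.3), now with $t\ge2\sin\frac12t$, gives

$$
(\nu_N+1)\big(\mathbf E\tilde f_N(0)-f(0)\big)\ge\frac2{\pi^3}\sum_{j=0}^{\nu_N}\frac1{j+\frac12}\sim\frac{2\log N}{3\pi^3}.
$$

By (3.5), $\liminf N^{1/3}|\tilde f_N(0)-f(0)|/\log N\ge2/(3\pi^3c)$ a.s. For this density and positive $\rho_N$, the last conclusion of (3.2) therefore holds only if $\rho_N/\log N\to\infty$.

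(3.7) REMARK. *The order $\nu_N$ may depend on the data.* Theorem (3.2) remains true for random $\nu_N$ such that, a.s., $0<\liminf\nu_N/N^{1/3}\le\limsup\nu_N/N^{1/3}<\infty$. Indeed, outside one null set $Z_r/r\to0$ for every positive integer $L$. The bounds (2.3) and (3.3) hold at each sample point, with $L$ depending on that point, once the mean of the estimator is replaced by $\int_{-\pi}^{\pi}K_{\nu_N}g$.

**4. The estimator $f_N^\#$.** Now let $f$ be any density on the real line. For a function $h$ write $h^\#=hI_{[-\pi,\pi]}$. The second estimator of [8] is

$$
f_N^\#(x)=\frac1N\sum_{k=1}^NK^\#_{\nu_N}(x-X_k),\qquad x\in\mathbf R. \tag{4.1}
$$

No periodic extension is involved here, and the Lipschitz condition refers to $f$ itself.

(4.2) THEOREM. *Let $x\in\mathbf R$, and assume that for some $M$ we have $|f(y)-f(x)|\le M|y-x|$ whenever $|y-x|<\pi$. If $\nu_N/N^{1/3}\to c>0$, then both conclusions of (3.2) hold for $f_N^\#(x)$.*

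PROOF. Put $g(t)=f(x-t)$. Then $g(0)=f(x)$, condition (2.2) holds, and in place of (2.1) we have

$$
\mathbf Eh^\#(x-X)=\int_{-\pi}^{\pi}h(t)g(t)\,dt.
$$

The integrals estimated in Section 2 are therefore the same, and (2.3) and (2.4) hold for $K_\nu^\#(x-X)$ and $D_j^\#(x-X)$. Since $(\nu+1)K_\nu^\#=\sum_{j=0}^\nu D_j^\#$, the proof of (3.2) applies with $D_j^\#$ in place of $D_j$. ∎
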